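\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb}
\newtheorem{Lem}{Lemma}
\newtheorem{Theor}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cqfd}{\hfill $\square$\medskip}

\begin{document}

\begin{frontmatter}

\title{On the Optimal Lower Bound for the Maximal Halfspace Depth of Normalized Unimodal Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_k$ be the point of the simplex obtained by normalizing $k$ i.i.d.\ positive variables with a non-increasing density. Paindaveine and Van Bever (2017) stated that the maximal halfspace depth of its distribution equals $P[X_{k1}\geq 1/k]$. We give a counterexample for every $k\geq 8$, and we determine, up to absolute constants, the best lower bound that can replace this identity. When $P[X_{k1}\geq 1/k]\geq h$, with $h\in(0,1/2)$ fixed, the infimum of the maximal depth has order $(\log k)^2/k$. When $h=k^{-\gamma}$, with $0<\gamma<1$ and $1/\gamma$ not an integer, it is asymptotic to $\lceil 1/\gamma\rceil/k$.
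\end{abstract}

\begin{keyword}
Compositional data \sep Halfspace depth \sep Heavy tails \sep Tukey median \sep Unimodality
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{SecIntro}

The halfspace depth $H\!D(\theta,P)$ of \citet{Tuk} is the infimum of the $P$-probabilities of the closed halfspaces containing $\theta$. In dimension $d$, its maximum over $\theta$ is at least $1/(d+1)$; see \citet{DG}. Better bounds are available under concavity assumptions on $P$; see \citet{Gru} and the survey by \citet{NSW}.

\citet{PVB17} considered the distribution $P_{k,F}$ of $X_k=(V_1,\ldots,V_k)'/\sum_{i=1}^kV_i$, where the $V_i$'s are i.i.d.\ and their distribution function $F$ has a non-increasing density on $(0,\infty)$. They showed that $\mu_k=k^{-1}(1,\ldots,1)'$ is a deepest point. Their Theorem~2 states that the two quantities
$$
D_{k,F}=H\!D(\mu_k,P_{k,F})
\qquad\text{and}\qquad
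h_{k,F}=P[X_{k1}\geq 1/k]
$$
coincide. Its proof applies an inequality of \citet{EO} to a weighted sum of the $V_i$'s, which must then be unimodal at zero. This requirement already fails for the sum of two uniform variables.

In this paper, we show that the statement itself is false for every $k\geq 8$, and we find how much of it can be saved. We obtain the order of the smallest depth compatible with a given lower bound on $h_{k,F}$, uniformly in $k$ and in this bound. In particular, the supremum of $h_{k,F}/D_{k,F}$ over $F$ has order $k/(\log k)^2$. For lower bounds $k^{-\gamma}$, with $0<\gamma<1$ and $1/\gamma$ not an integer, we also obtain the exact asymptotic constant.

The closest other results that we know of concern the Manickam--Mikl\'os--Singhi problem. They imply that the halfspace $\{x_1+\ldots+x_m\geq m/k\}$ has $P_{k,F}$-probability at least $m/k$; see \citet{AHS} for $k\geq 33m^2$ and the preprint of \citet{FC} for $k\geq 4m$. These bounds involve neither $h_{k,F}$ nor general halfspaces, and they do not improve on $D_{k,F}\geq 1/k$.

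Section~\ref{SecDef} fixes the notation and collects some classical inequalities. Section~\ref{SecMain} contains our three theorems and their proofs. Section~\ref{SecNum} gives a numerical example and lists the cases left open.

\section{Preliminaries}
\label{SecDef}

We write $x\lesssim y$ if $x\leq Cy$ for an absolute constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$. We let $x^\pm=\max(\pm x,0)$, $x\wedge y=\min(x,y)$ and $L=\log k$. The Euclidean norm of a vector is $\|\cdot\|$, and the $L^j$ norm of a random variable is $\|\cdot\|_j$.

Denote by $\mathcal F$ the set of distribution functions that vanish at $0$ and are concave on $[0,\infty)$. By Khintchine's theorem \citep{DJ}, these are the distribution functions of the products $RU$, where $U$ is uniform on $(0,1)$ and $R>0$ is independent of $U$. Throughout, $V_1,\ldots,V_k$ are i.i.d.\ with distribution function $F\in\mathcal F$, $\bar F=1-F$, and $\bar V$ is the average of $V_1,\ldots,V_{k-1}$. Then $h_{k,F}=\E[\bar F(\bar V)]$. Centring, rescaling and reordering the normal vector of a halfspace gives
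$$
D_{k,F}=\inf_a p(a),\qquad p(a)=P\Big[\sum_{i=1}^k a_iV_i\geq 0\Big],
$$
where $a$ ranges over the vectors with $a_1\geq\ldots\geq a_k$ and $\sum_ia_i^+=\sum_ia_i^-=1$. We call such vectors \emph{admissible}, and we put $c_i=a_i^+$ and $N=\sum_ia_i^-V_i$.

Averaging over permutations and using Jensen's inequality shows that
\begin{equation}
\label{cx}
\E[\phi(N)]\geq \E[\phi(\bar V)]\quad\text{for every bounded convex $\phi$ on $[0,\infty)$.}
\end{equation}
The same holds with $N$ replaced by any convex combination of at most $k-1$ of the $V_i$'s. We have
$$
1/k\leq D_{k,F}\leq h_{k,F}\leq 1/2 .
$$
The first inequality holds because the $k$ cyclic shifts of $a$ add up to zero. The last one follows from (\ref{cx}), and is an equality if $F$ is uniform.

For $0<\lambda\leq k/2$, define $T_\lambda$ by $\bar F(T_\lambda)=\lambda/k$. A \emph{sample truncated at $T$} consists of i.i.d.\ variables $Y_1,\ldots,Y_k$ distributed as $V_1$ given $V_1\leq T$. They are stochastically smaller than $V_1\wedge T$, and their distribution function $G$ is in $\mathcal F$. With $\nu=\E[Y_1]$, concavity gives $G(\nu)\geq\E[G(Y_1)]=1/2$, hence
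\begin{equation}
\label{mad}
\E|Y_1-\nu|=2\int_0^\nu G(y)\,dy\geq\nu G(\nu)\geq \nu/2 .
\end{equation}
Since $\sum_ia_i=0$ and $(1-\lambda/k)^k\geq e^{-2\lambda}$, we also have
\begin{equation}
\label{cond}
p(a)\geq e^{-2\lambda}P\Big[\sum_ia_i(Y_i-\nu)\geq 0\Big]\quad\text{if } T\geq T_\lambda .
\end{equation}
Truncation at such quantiles is a standard tool for sums of independent variables; see, e.g., \citet{HM}.

Let $\Sigma$ be a sum of independent variables $\xi_i$ with values in $[0,\beta]$, and let $z=\E[\Sigma]$. For $0<\tau<1$ and every integer $j\geq 1$,
\begin{equation}
\label{sums}
P[\Sigma\leq(1-\tau)z]\leq e^{-\tau^2z/(2\beta)}
\qquad\text{and}\qquad
\|\Sigma\|_j\leq z+(j-1)\beta .
\end{equation}
The first bound is Chernoff's. The second follows by induction from $\E[\Sigma^j]=\sum_i\E[\xi_i\Sigma^{j-1}]\leq z\,\E[(\Sigma+\beta)^{j-1}]$. We also use Hoeffding's inequality, and Harris's inequality, by which increasing events in independent variables are positively correlated; see \citet{BLM}.

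The next lemma combines the Marcinkiewicz--Zygmund inequality with a well-known use of H\"older's inequality, for which we refer to \citet{Ver}.

\begin{Lem}
\label{LemHolder}
Let $Y_1,\ldots,Y_k$ be i.i.d.\ with values in $[0,T]$, mean $\nu$ and mean deviation $\sigma=\E|Y_1-\nu|>0$. For $b\in\R^k$, let $S=\sum_ib_i(Y_i-\nu)$. Then:

(i) $\E|S|\geq\sigma\|b\|/4$.

(ii) $P[S\geq 0]\gtrsim(\sigma/T)^{4/3}$.

(iii) Suppose that $\sum_ib_i^+\leq 1=\sum_ib_i^-$. If $K,\beta\geq0$ satisfy $\E[(Y_1-K)^+]\leq\beta$ and $b_i^+(T-K)\leq\beta$ for all $i$, then
$$
P[S\geq 0]\gtrsim\Big(\frac{\sigma}{K+\beta\sqrt k}\Big)^{4/3}.
$$
\end{Lem}

{\sc Proof of Lemma~\ref{LemHolder}}.
We may assume that $b\neq0$. Symmetrization, Khintchine's inequality and the convexity of the norm give
$$
\E|S|\geq\tfrac14\,\E\Big[\Big(\sum_ib_i^2|Y_i-\nu|^2\Big)^{1/2}\Big]\geq\sigma\|b\|/4 .
$$
As $\E[S^+]=\E|S|/2$, H\"older's inequality then yields
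$$
P[S\geq0]\geq\big(\E[S^+]/\|S^+\|_4\big)^{4/3}\gtrsim\big(\sigma\|b\|/\|S^+\|_4\big)^{4/3}.
$$
Part (ii) follows from $\|S\|_4\leq 2T\|b\|$. For (iii), note that
$$
S\leq\sum_ib_i\big(Y_i\wedge K-\E[Y_i\wedge K]\big)+\sum_ib_i^+(Y_i-K)^++\beta .
$$
By (\ref{sums}), $\|S^+\|_4\leq 2K\|b\|+5\beta$. Since $\|b\|\geq k^{-1/2}$, the claim follows.
\cqfd

\section{Main results}
\label{SecMain}

We start with a counterexample in small dimensions.

\begin{Theor}
\label{ThFail}
(i) If $k\in\{2,3\}$, then $D_{k,F}=h_{k,F}$ for every $F\in\mathcal F$.

(ii) Let $k\geq 8$, and let $F$ have density $1-\varepsilon$ on $(0,1)$ and $\varepsilon$ on $(1,2)$. If $\varepsilon>0$ is small enough, depending on $k$, then $D_{k,F}<h_{k,F}$.
\end{Theor}

Part (i) is due to \citet{PVB17}, whose argument is valid for these values of $k$.
\medskip

{\sc Proof of Theorem~\ref{ThFail}}.
(i) If $a$ has a single positive entry, then $p(a)=\E[\bar F(N)]\geq h_{k,F}$ by (\ref{cx}). Otherwise $k=3$ and $a_3=-1$, so that $p(a)=\E[F(c_1V_1+c_2V_2)]\geq 1/2\geq h_{k,F}$ by concavity.

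(ii) Write $V_i=U_i+B_i$, with $U_i$ uniform on $(0,1)$ and $B_i$ an independent Bernoulli$(\varepsilon)$ variable. By Jensen's inequality,
$$
h_{k,F}\geq\bar F(\tfrac12+\varepsilon)=\tfrac12-\tfrac\varepsilon2+\varepsilon^2 .
$$
Let $r=k-2\geq 6$, $t=2/r$, $u=(1,1,-t,\ldots,-t)'$ and $S=\sum_iu_iU_i$. The variable $S$ is continuous and symmetric about $0$, so that
\begin{align*}
p(u/2)&=\tfrac12+\varepsilon\sum_i\big(P[S+u_i\geq0]-\tfrac12\big)+O(\varepsilon^2)\\
&=\tfrac12+\tfrac\varepsilon2\big(2P[|S|\leq1]-rP[|S|\leq t]\big)+O(\varepsilon^2).
\end{align*}
Now $S=(U_1+U_2-1)-tZ$, where $Z=\sum_{i\geq3}(U_i-\frac12)$ has variance $r/12$. The density of $U_1+U_2-1$ is at least $1-|x|$, and $\int_{-1}^1|y+z|\,dy\leq1+z^2$ for every real $z$. Hence
$$
rP[|S|\leq t]\geq r\Big(2t-t^2\Big(1+\frac r{12}\Big)\Big)=4-\frac4r-\frac13\geq 3 .
$$
Therefore $D_{k,F}\leq\frac12-\frac\varepsilon2-\varepsilon P[|S|>1]+O(\varepsilon^2)$. Since $S$ has support $[-2,2]$, this is less than $h_{k,F}$ for small $\varepsilon$.
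\cqfd

The best lower bound that can replace the identity $D_{k,F}=h_{k,F}$ is
$$
\delta_k(h)=\inf\{D_{k,F}:F\in\mathcal F,\ h_{k,F}\geq h\}.
$$
Our main result gives its order over the whole range of the parameters.

\begin{Theor}
\label{ThOrder}
Let $k\geq2$ and $1/k\leq h\leq1/2$, and put $n=e+k(1-2h)^2$. Then
\begin{equation}
\label{main}
\delta_k(h)\asymp\frac{\log n}{n\,\log\big(1+\frac1{h\log n}\big)} .
\end{equation}
\end{Theor}

For fixed $h\in(0,1/2)$, the order is thus $(\log k)^2/k$. For a sequence $(h_k)$, the values $\delta_k(h_k)$ stay away from zero if and only if $\frac12-h_k=O(k^{-1/2})$. Moreover, the right-hand side of (\ref{main}) is at least $h(\log n)^2/n\gtrsim hL^2/k$. Together with the case $h=1/4$, this gives
$$
\sup_{F\in\mathcal F}\frac{h_{k,F}}{D_{k,F}}\asymp\frac{k}{(\log k)^2}.
$$

We need three lemmas, the first of which provides the examples. It adds rare large values to a bounded distribution. These raise the sample mean, and a small group of coordinates usually contains none of them. A second, much heavier, tail is then mixed in to handle small values of $h$.

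\begin{Lem}
\label{LemConstr}
Let $Y_i=R_iU_i$, $i=1,\ldots,k$, be i.i.d.\ products as in Khintchine's theorem, with $R_i\leq1$. Let $s>0$, $0<\lambda\leq k$, $0<\rho\leq1$ and $0<\tau<1$. For an integer $1\leq m\leq k/2$, put $\Delta=\frac1m\sum_{i\leq m}Y_i-\frac1{k-m}\sum_{i>m}Y_i$. If $h\leq\rho P[Y_1\geq\E[Y_1]+s]$, then
$$
\delta_k(h)\leq\frac mk+\rho\Big(\frac{m\lambda}k+e^{-\tau^2\lambda/8}+P[\Delta\geq(1-\tau)s]\Big).
$$
\end{Lem}

{\sc Proof of Lemma~\ref{LemConstr}}.
Let $V_i=(R_i+2skB_i/\lambda)U_i$, where the $B_i$'s are further independent Bernoulli$(\lambda/k)$ variables. The corresponding $F$ is in $\mathcal F$, and $\E[V_1]=\E[Y_1]+s$. By Jensen's inequality,
$$
h_{k,F}\geq\bar F(\E[V_1])\geq P[Y_1\geq\E[Y_1]+s].
$$
Take $a_i=1/m$ for $i\leq m$ and $a_i=-1/(k-m)$ for $i>m$. If $\sum_ia_iV_i\geq0$, then one of three events occurs: $B_i=1$ for some $i\leq m$; the sum $\sum_{i>m}B_iU_i$ is at most $1-\tau$ times its mean; or $\Delta\geq(1-\tau)s$. The mean in question is at least $\lambda/4$. By (\ref{sums}), $p(a)$ is therefore at most the expression in parentheses in the statement, which we call $p_0$. This settles the case $\rho=1$.

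For $\rho<1$, replace each $V_i$, independently and with probability $1-\rho^{1/k}$, by $\xi_i^{-1/\alpha}-1$. Here $\alpha>0$, and the $\xi_i$'s are new independent uniform variables on $(0,1)$. The resulting distribution function is a mixture of $F$ and $x\mapsto 1-(1+x)^{-\alpha}$, so it is in $\mathcal F$. With probability $\rho$ nothing is replaced, so the new value of $h_{k,F}$ is at least $h$. If something is replaced, the normalized vector converges almost surely, as $\alpha\to0$, to a vertex of the simplex. By symmetry, this vertex is uniformly distributed. The new value of $p(a)$ thus has a limit that is at most $\rho p_0+(1-\rho)m/k$.
\cqfd

The lower bounds rest on a dichotomy. If many weights $c_i$ are large, one extreme observation is enough to reach the halfspace. If not, we control the few large weights separately and apply Lemma~\ref{LemHolder} to the rest. Given an admissible $a$ and an integer $m\geq1$, we let
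$$
J=\{i<m:a_i>0\},
$$
and we denote by $b$ the vector obtained from $a$ by setting its entries in $J$ to zero. Then $b_i^+\leq c_m$ for all $i$ (with $c_m=0$ if $m>k$), and $\sum_ib_i^+\leq1=\sum_ib_i^-$.

\begin{Lem}
\label{LemBulk}
There is an absolute constant $\kappa>0$ with the following property. Let $k$ exceed an absolute constant, and let $F\in\mathcal F$ and $\theta>0$ be such that $q=\bar F(\theta)$ and $\rho=P[\bar V\leq\theta]$ are both at least $k^{-1/1000}$. Then
$$
kD_{k,F}\geq\frac{\kappa L(1+\rho L)}{\log(4/q)} .
$$
\end{Lem}

{\sc Proof of Lemma~\ref{LemBulk}}.
Rescale so that $\theta=1$, and fix an admissible $a$. Put
$$
\lambda=L/100,\qquad T=T_\lambda,\qquad m=\lceil\lambda/\log(4/q)\rceil,\qquad M(x)=\E[V_1\wedge x].
$$
We first record three facts. Applying (\ref{cx}) to $\phi(x)=(1+t-x)^+$ gives
\begin{equation}
\label{Nsmall}
P[N\leq1+t]\geq t\rho/2\quad\text{for }0<t\leq1 .
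\end{equation}
Concavity gives $F(1+q/2)\leq(1+q/2)(1-q)$, so that $\bar F(1+q/2)\geq q/2$. Finally, $M(T)\leq2$. Indeed, $M(T)/T\geq\lambda/k$, so if $M(T)>2$, then (\ref{sums}) applied to the $V_i\wedge T$'s would give $\rho\leq\exp(-(k-1)\lambda/(8k))\leq k^{-1/900}$.

\emph{Case 1: $c_mT\geq4$.} Here $c_m>0$, so $N$ is independent of $V_1,\ldots,V_m$. By (\ref{Nsmall}),
$$
p(a)\geq P[N\leq2]\,P\Big[\max_{i\leq m}V_i\geq T\Big]\gtrsim\rho m\lambda/k .
$$
Now let $T'=T_{1/4}\geq T$. Since $M(x)/x$ is non-increasing,
$$
c_mT'\geq c_mT\,M(T')/M(T)\geq2M(T').
$$
Some $V_i$ exceeds $T'$ with probability at most $1/4$. Markov's inequality for $\sum_ia_i^-(V_i\wedge T')$ therefore gives $P[N\leq2M(T')]\geq1/4$. It follows that
$$
p(a)\geq\tfrac14P\Big[\max_{i\leq m}V_i\geq T'\Big]\gtrsim m/k .
$$
The two bounds together give $kp(a)\gtrsim m(1+\rho L)$, as required.

\emph{Case 2: $c_mT<4$.} It is enough to show that $p(a)\gtrsim k^{-0.7}$. Let $Y_1,\ldots,Y_k$ be a sample truncated at $T$. Its mean satisfies $\nu\leq M(T)\leq2$, and
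$$
P[Y_1\geq1+q/2]\geq q/2-\lambda/k\geq q/4 .
$$
By (\ref{mad}), its mean deviation is at least $q/8$. The event $A$ that $Y_i\geq1+q/2$ for all $i\in J$ has probability at least $(q/4)^{m-1}\geq e^{-\lambda}$.

Suppose first that $\nu\leq1+q/2$. Then $\sum_{i\in J}a_i(Y_i-\nu)\geq0$ on $A$. By (\ref{cond}) and Lemma~\ref{LemHolder}(iii) with $K=0$ and $\beta=4$,
$$
p(a)\geq e^{-2\lambda}P[A]\,P\Big[\sum_ib_i(Y_i-\nu)\geq0\Big]\gtrsim e^{-3\lambda}\Big(\frac q{\sqrt k}\Big)^{4/3}\geq k^{-0.7}.
$$

Suppose next that $\nu>1+q/2$. The centred sum $S=\sum_ib_i^+(Y_i-\nu)$ is independent of $A$ and has variance at most $c_mT\nu\leq8$. The one-sided Chebyshev inequality gives $P[S\geq-q/4]\gtrsim q^2$. On $A\cap\{S\geq-q/4\}$, we have $\sum_ic_iY_i\geq1+q/4$. Since $V_i$ is stochastically larger than $Y_i$, (\ref{Nsmall}) yields
$$
p(a)\geq P\Big[\sum_ic_iV_i\geq1+\frac q4\Big]P\Big[N\leq1+\frac q4\Big]\gtrsim e^{-\lambda}q^3\rho\geq k^{-0.7},
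$$
which completes the proof.
\cqfd

The third lemma treats values of $h$ close to $1/2$.

\begin{Lem}
\label{LemHalf}
Let $k^{-1/2}\leq\eta\leq2^{-30}$ and $n=e+k\eta^2$. If $F\in\mathcal F$ and $h_{k,F}\geq(1-\eta)/2$, then $D_{k,F}\gtrsim(\log n)^2/n$.
\end{Lem}

{\sc Proof of Lemma~\ref{LemHalf}}.
Note that $k\geq2^{60}$. Rescale so that $F(1)=7/8$. Let $Z_i=(V_i-8)^+$, and let $\bar Z$ be the average of $Z_1,\ldots,Z_{k-1}$. We first show that
\begin{equation}
\label{excess}
\E[Z_1\wedge(k-1)]\leq20\eta .
\end{equation}
The variable $\Gamma=F(\bar V)-\frac1{k-1}\sum_{i<k}F(V_i)$ is nonnegative, and its mean is $\frac12-h_{k,F}\leq\eta/2$. If $F(\bar V)\leq3/4$, a supporting line of $F$ at $\bar V$ has slope at least $1/8$ and a nonnegative intercept. At each $v\geq0$, this line exceeds $F(v)$ by at least $(v-8)^+/8$, so that $\Gamma\geq\bar Z/8$. If $F(\bar V)>3/4$, then $\Gamma\geq1/8$, unless the average of the uniform variables $F(V_i)$ exceeds $5/8$. By Chebyshev's inequality, this exception has probability at most $6/(k-1)\leq\eta$. Hence $\E[\bar Z\wedge1]\leq5\eta$. Since $1-(y\wedge1)\leq e^{-y}\leq1-(y\wedge1)/2$ for $y\geq0$, independence gives
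$$
e^{-10\eta}\leq1-5\eta\leq\E[e^{-\bar Z}]\leq\exp\big(-\tfrac12\E[Z_1\wedge(k-1)]\big),
$$
which proves (\ref{excess}).

Fix an admissible $a$, and put
$$
\lambda=2^{-23}\log n,\qquad T=T_\lambda,\qquad m=\lceil\lambda/\eta^2\rceil .
$$
By (\ref{excess}), $\bar F(k+7)\leq20\eta/(k-1)<\lambda/k$, so that $T\leq k+7$. A sample $Y_1,\ldots,Y_k$ truncated at $T$ therefore satisfies $\E[(Y_1-8)^+]\leq20\eta$. Since $F(1/2)\geq7/16$ and $\lambda/k\leq1/16$, each of $V_1\wedge8$, $Y_1$ and $Y_1\wedge8$ puts mass at least $1/16$ on both $[0,1/2]$ and $[1,\infty)$. Each of them thus has mean deviation at least $1/32$.

\emph{Case 1: $c_m(T-8)\geq40\eta$.} The three events
$$
\Big\{\max_{i\leq m}V_i\geq T\Big\},\qquad
\Big\{\sum_ia_i(V_i\wedge8)\geq0\Big\},\qquad
\Big\{\sum_ia_i^-Z_i\leq40\eta\Big\}
$$
together imply that $\sum_ia_iV_i\geq0$. The first has probability $\gtrsim(m\lambda/k)\wedge1\gtrsim(\log n)^2/n$. The second has probability $\gtrsim1$ by Lemma~\ref{LemHolder}(ii). The third has probability at least $\frac12-20\eta$, by (\ref{excess}) and Markov's inequality for $\sum_ia_i^-(Z_i\wedge(k-1))$. All three are increasing in the $V_i$'s with $a_i>0$ and decreasing in the others. Harris's inequality gives $p(a)\gtrsim(\log n)^2/n$.

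\emph{Case 2: $c_m(T-8)<40\eta$.} Let $\nu=\E[Y_1]$. Lemma~\ref{LemHolder}(iii) with $K=8$ and $\beta=40\eta$ gives
\begin{equation}
\label{light}
P\Big[\sum_ib_i(Y_i-\nu)\geq0\Big]\gtrsim n^{-2/3}.
\end{equation}
To treat the indices in $J$, let $W_i=Y_i\wedge8$, with mean $w$ and variance $v\geq2^{-10}$, and let $t=20\eta$. Since $\nu\leq w+t$, we have $\sum_{i\in J}a_i(Y_i-\nu)\geq0$ on the event
$$
A=\Big\{\sum_{i\in J}a_i(W_i-w-t)\geq0\Big\}.
$$
Let $Q$ be the probability measure with density $\prod_{i\in J}(1+t(W_i-w)/v)$ with respect to $P$. Each factor is at least $1/2$. Under $Q$, the $W_i$, $i\in J$, are i.i.d.\ with mean $w+t$ and mean deviation at least $1/64$. Lemma~\ref{LemHolder}(ii) and the Cauchy--Schwarz inequality give
$$
1\lesssim Q[A]^2\leq P[A]\,(1+t^2/v)^{m-1}\leq P[A]\exp(2^{19}\lambda).
$$
The event $A$ is independent of the one in (\ref{light}). By (\ref{cond}),
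$$
p(a)\gtrsim\exp\big(-(2^{19}+2)\lambda\big)\,n^{-2/3}\geq n^{-3/4}\gtrsim(\log n)^2/n ,
$$
as required.
\cqfd

{\sc Proof of Theorem~\ref{ThOrder}}.
For bounded $k$, both sides of (\ref{main}) lie between positive constants, so we assume that $k$ is large. Let $\eta=1-2h$, and denote by $\psi$ the right-hand side of (\ref{main}). We have
$$
\psi\asymp\frac{(\log n)^2}n\ \text{ if } h\geq2^{-20},
\qquad
\psi\asymp\frac L{k\log(1+\frac1{hL})}\ \text{ if }\eta\geq2^{-30}.
$$

\emph{Upper bound for $h\geq2^{-20}$.} Since $\delta_k(h)\leq1/2$, we may assume that $n$ is large, so that $k\eta^2\geq n/2$. Apply Lemma~\ref{LemConstr} with $R_i=1$, $\rho=1$, $\tau=1/2$ and
$$
s=\eta/2,\qquad\lambda=32\log n,\qquad m=\lceil16\eta^{-2}\log n\rceil .
$$
These choices are allowed, since $m/k\leq34(\log n)/n$, $\lambda\leq n/2\leq k$ and $P[Y_1\geq\frac12+s]=h$. Hoeffding's inequality gives $P[\Delta\geq\eta/4]\leq e^{-m\eta^2/16}\leq1/n$. Hence $\delta_k(h)\lesssim(\log n)^2/n$.

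\emph{Upper bound for $h<2^{-20}$.} Let $q=2^{-20}\wedge(hL)$, so that $q\geq h\geq1/k$. Let $R_i=1$ with probability $4q$, and $R_i=1/8$ otherwise. Then $\E[Y_1]\leq1/4$ and $P[Y_1\geq3/4]=q$. Apply Lemma~\ref{LemConstr} with
$$
s=\tau=1/2,\qquad\rho=h/q,\qquad\lambda=32L,\qquad m=\lceil16L/\log(1/q)\rceil .
$$
If $\Delta\geq1/4$, then at least $m/8$ of $R_1,\ldots,R_m$ are equal to $1$. This has probability at most $2^m(4q)^{m/8}\leq q^{m/16}\leq1/k$. Therefore
$$
\delta_k(h)\lesssim\frac{L(1+hL/q)}{k\log(1/q)},
$$
and this is of order $\psi$ both when $q=hL$ and when $q=2^{-20}$.

\emph{Lower bound for $\eta\leq2^{-30}$.} Apply Lemma~\ref{LemHalf} with $\max(\eta,k^{-1/2})$ in place of $\eta$. This changes $n$ by at most $1$.

\emph{Lower bound for $\eta>2^{-30}$.} If $h\leq4k^{-1/1000}$, then $\psi\lesssim1/k\leq\delta_k(h)$. Assume therefore that $h_{k,F}\geq h>4k^{-1/1000}$, and put $x=\kappa L/(kD_{k,F})$. With $\rho(q)=P[\bar V\leq\bar F^{-1}(q)]$, we have $h_{k,F}=\int_0^1\rho(q)\,dq$. For $q\geq k^{-1/1000}$, Lemma~\ref{LemBulk} shows that
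$$
\rho(q)\leq k^{-1/1000}+\frac{(\log(4/q)-x)^+}{xL}.
$$
Integration gives $h\leq2k^{-1/1000}+4e^{-x}/(xL)$. Thus $e^x-1\leq xe^x\leq8/(hL)$, so that $x\leq8\log(1+\frac1{hL})$. This is the bound $D_{k,F}\gtrsim\psi$.
\cqfd

For $h=k^{-\gamma}$ with $\gamma\in(0,1)$ fixed, Theorem~\ref{ThOrder} gives the order $1/k$. The exact constant turns out to be a step function of $\gamma$.

\begin{Theor}
\label{ThSteps}
If $0<\gamma<1$ and $1/\gamma$ is not an integer, then
$$
\lim_{k\to\infty}k\,\delta_k(k^{-\gamma})=\lceil1/\gamma\rceil .
$$
\end{Theor}

The lower bound comes from the following lemma.

\begin{Lem}
\label{LemSteps}
For every integer $m\geq2$ and every $\varepsilon\in(0,1)$, there is a constant $C$ such that, for $k\geq C$ and $F\in\mathcal F$,
$$
D_{k,F}<\frac{m-\varepsilon}k\quad\text{implies}\quad h_{k,F}\leq C\Big(k^{-1/(m-1)}+\frac Lk\Big).
$$
\end{Lem}

{\sc Proof of Lemma~\ref{LemSteps}}.
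In this proof, $C$ depends only on $m$ and $\varepsilon$, and may change from line to line. Choose an admissible $a$ such that $p=p(a)\leq(m-\varepsilon)/k$. We first prove that
\begin{equation}
\label{gap}
kc_m/c_1\leq CL .
\end{equation}
We may assume that $c_m>0$. Define $\lambda$ by $me^{-\lambda}=\varepsilon/2$. For $v\geq T_\lambda$, let $Y_1,\ldots,Y_k$ be a sample truncated at $v$, with mean $\nu$, and let $S=\sum_ia_iY_i$. This sum is centred, and $P[S\geq0]\leq C/k$ by (\ref{cond}). H\"older's inequality with $j=\lceil L\rceil$ and (\ref{sums}) give
$$
\E|S|=2\E[S^+]\leq2\Big\|\sum_ic_iY_i\Big\|_j\Big(\frac Ck\Big)^{1-1/j}\leq\frac{C(\nu+Lc_1v)}k .
$$
On the other hand, Lemma~\ref{LemHolder}(i) and (\ref{mad}) give $8\E|S|\geq\nu\|a\|\geq\nu\max(k^{-1/2},c_1)$. For large $k$, the term $C\nu/k$ can therefore be absorbed in the left-hand side, and we obtain
\begin{equation}
\label{fluct}
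\E|S|+c_1\nu\leq CLc_1v/k .
\end{equation}

For $i\leq m$, let $A_i$ be the event that $V_i$ is the strict maximum of the sample and is at least $T_\lambda$. These events are disjoint, and each has probability between $(1-e^{-\lambda})/k$ and $1/k$. Given $A_i$ and $V_i=v$, the sum $\sum_la_lV_l$ is distributed as $c_iv+S-c_iY_i$. By (\ref{fluct}) and Markov's inequality, it is negative with conditional probability at most $\zeta=CLc_1/(kc_m)$. Hence $m-\varepsilon\geq kp\geq m(1-e^{-\lambda}-\zeta)$. It follows that $m\zeta\geq\varepsilon/2$, which is (\ref{gap}).

Now let $\tilde V$ be the average of the $V_i$'s with $i\notin J$, and let
$$
\tilde N=-\sum_{i\notin J}a_iV_i\Big/\sum_{i\in J}a_i .
$$
Note that $1\in J$. The coefficients of $\tilde N$ add up to one, and $\tilde N\geq-(kc_m/c_1)\tilde V$. If $V_i\geq\tilde N$ for all $i\in J$, then $\sum_ia_iV_i\geq0$. Consequently,
$$
p\geq P[\tilde N<0]
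\qquad\text{and}\qquad
p\geq\E[\bar F(\tilde N)^{|J|}]\geq\big(\E[\bar F(\tilde N)]\big)^{m-1}.
$$
By Khintchine's theorem, there is a positive variable $R$, independent of the sample, such that $\bar F(x)=\E[1\wedge(1-x/R)^+]$ for all real $x$. We use (\ref{cx}), then the exchangeability of the $V_i$, $i\notin J$, and finally the inequality $1-y\leq\big(1\wedge(1-y)^+\big)+y^-$. This gives
\begin{align*}
h_{k,F}\leq\E[\bar F(\tilde V)]
&=\E\big[(1-\tilde V/R)\,\mathbb I\{\tilde V\leq R\}\big]
=\E\big[(1-\tilde N/R)\,\mathbb I\{\tilde V\leq R\}\big]\\
&\leq\E[\bar F(\tilde N)]+\frac{kc_m}{c_1}P[\tilde N<0]
\leq p^{1/(m-1)}+CLp .
\end{align*}
Since $p\leq m/k$, the lemma follows.
\cqfd

{\sc Proof of Theorem~\ref{ThSteps}}.
Let $m=\lceil1/\gamma\rceil\geq2$ and $h=k^{-\gamma}$, so that $1/m<\gamma<1/(m-1)$. Lemma~\ref{LemSteps}, with $\varepsilon$ arbitrarily small, shows that $\liminf_k k\delta_k(h)\geq m$.

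For the converse, put $\tau=1/(5m)$ and $q=hL^2/\tau$. Let $R_i=1$ with probability $q$, and $R_i=\tau$ otherwise. For large $k$, we have $\E[Y_1]\leq\tau$ and $P[Y_1\geq1-\tau]=hL^2$. Lemma~\ref{LemConstr} thus applies with $s=1-2\tau$, $\rho=L^{-2}$ and $\lambda=8L/\tau^2$. Unless $R_1=\ldots=R_m=1$,
$$
\Delta\leq1-(1-\tau)/m\leq1-4\tau<(1-\tau)s .
$$
Hence $k\delta_k(h)\leq m+L^{-2}(m\lambda+1+kq^m)$. This tends to $m$ because $m\gamma>1$.
\cqfd

\section{Numerical illustration}
\label{SecNum}

The construction in Lemma~\ref{LemConstr} gives explicit bounds without simulation. Take $k=10^9$, $R_i=1$, $\rho=1$, $s=0.05$, $\tau=1/2$, $\lambda=250$ and $m=6000$. Then $F$ is the mixture of the uniform distributions on $(0,1)$ and on $(0,400001)$ that puts weight $2.5\times10^{-7}$ on the latter. Hoeffding's inequality gives $P[\Delta\geq0.025]\leq e^{-7.49}$, so that
$$
h_{k,F}\geq0.45
\qquad\text{whereas}\qquad
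D_{k,F}\leq0.0015+e^{-7.8}+e^{-7.49}<0.0025 .
$$

None of our counterexamples is a Dirichlet distribution. They therefore do not contradict the special case of the identity $D_{k,F}=h_{k,F}$ that \citet{PVB19} use for Tyler shape depth. We have not determined whether the identity holds throughout $\mathcal F$ for $4\leq k\leq7$. We also leave open the limit in Theorem~\ref{ThSteps} when $1/\gamma$ is an integer, and the existence and value of $\lim_k k\delta_k(h)/(\log k)^2$ for fixed $h\in(0,1/2)$.

\end{document}
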